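# LEARNING WITHOUT THE CORRECTION RECORD: A TRICHOTOMY OF RATES FOR UNPAIRED CLEAN LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A clean label may come with the noisy label it replaces, or it may be collected on a fresh instance. We ask which annotation errors can be undone from fresh labels alone, and how quickly. For every finite class of deterministic, instance-dependent correction rules, we determine the minimax excess risk given a large noisy pool and $m$ clean observations. Under a mild non-degeneracy condition, correction pairs always give the rate $1/m$, whereas fresh labels give exactly one of three rates: $1/m$, $m^{-3/4}$, or $m^{-1/2}$. The rate is read off from the paths, cycles, and loops of a graph that records how the rules disagree. The bounds need no margin condition, their constants do not depend on the number of labels, and they extend to classes of polynomial growth up to a logarithm. For random additive errors on integer labels, we obtain an infinite hierarchy of rates $m^{-1/2-1/(4k)}$, where $k$ is the first moment that separates the candidate error laws.

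## 1 INTRODUCTION

Methods for learning from noisy labels often rely on a small trusted sample (Hendrycks et al., 2018; Ren et al., 2018). When that sample comes from reviewing existing annotations, it shows both the original label and its replacement. Anonymous (2026) formalizes this setting as *Learning from Partially Corrected Labels* (PCL). That work fits a correction model from a class $\mathcal G$ on $m$ pairs, relabels the pool, and proves an excess-risk bound whose audit term is $O(\sqrt{d_{\mathcal G}/m})$. It also compares pairs experimentally with equally many clean labels on fresh instances, and finds an advantage that varies across benchmarks.

The square-root bound cannot explain this advantage. If $\mathcal G$ is finite, one can relabel the pool once for each candidate correction, train a predictor on each version, and select among them using fresh labels. This already achieves $O(\sqrt{\log|\mathcal G|/m})$ without a single pair. Any polynomial benefit of pairing must therefore appear at faster rates, and may depend on the kind of mistake being corrected. This suggests the question: *which annotation errors can be undone without their correction record, and at what rate?*

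Three kinds of systematic error illustrate the answer. If annotators may have used an alias in place of a canonical name, fresh labels are as good as pairs. If they may have swapped two classes, matching $n$ pairs takes order $n^2$ fresh labels. If they may have been off by one on an integer scale, it takes order $n^{4/3}$. We prove that these are the only three possibilities for finite classes of correction rules, and give one formula that also covers the transitions between them. We then show that selecting among trained predictors can be polynomially suboptimal, and determine the rates for random additive errors.

## 2 LEARNING FROM UNPAIRED CLEAN LABELS

### 2.1 Setting and Disagreement Graphs

The label space $\mathcal Y$ is finite or countable. All maps are measurable and all function classes are countable. An instance and its noisy label $(X,\tilde Y)$ have an arbitrary unknown law $\nu$. The clean label $Y$ is drawn from the *correction posterior* $g^\star(\cdot\mid X,\tilde Y)$.

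A predictor sees only $X$, may be randomized, and has risk $R(f)=\mathbb P(f(X)\ne Y)$. It competes with a class $\mathcal F$, to which it need not belong. Let $d_{\mathcal F}$ be the VC dimension of the sets $\{(x,y):f(x)\ne y\}$, $f\in\mathcal F$.

The learner receives a pool of $N$ draws from $\nu$ and $m$ further independent observations. These are either *pairs* $(X,\tilde Y,Y)$, as in a uniform PCL audit, or *fresh labels* $(X,Y)$.

For a class $\mathcal G$ of posteriors, let $\mathcal E_m^{\rm fresh}(\mathcal G)$ be the infimum of all $\varepsilon$ with the following property. For every $\mathcal F$ with $d_{\mathcal F}<\infty$, there are a pool size $N$ and a fresh-label learner such that

$$\mathbb P\Big(R(\hat f)\le\inf_{f\in\mathcal F}R(f)+\varepsilon\Big)\ge 0.9\qquad\text{for all }\nu\text{ and all }g^\star\in\mathcal G .$$

Define $\mathcal E_m^{\rm pair}(\mathcal G)$ likewise. These quantities isolate the cost of clean supervision when $m\ll N$.

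**Assumption 1** (Non-degeneracy)**.** *$\mathcal G$ has at least two members, and all its members coincide at some instance $x_0$.*

The instance $x_0$ is used only in lower bounds, where it allows the disputed instances to be rare.

A *correction rule* is a posterior that puts all its mass on one label, written $g(x,j)$. Rules describe systematic errors. They do not make $Y$ a function of $X$, because the annotator may know things that $X$ does not record.

**Definition 2** (Disagreement graphs)**.** *For rules $g,h\in\mathcal G$ and an instance $x$, the directed graph $\Gamma_{g,h,x}$ on $\mathcal Y$ has an edge $g(x,j)\to h(x,j)$ for each noisy label $j$. A vertex is* stable *if it has a loop. A* departure *from $v$ is a walk that starts at $v$ and never uses a loop at $v$. It may repeat edges and use other loops. Over all these graphs, let*

- *$L$ be the supremum of the lengths of directed simple paths;*
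- *$\gamma$ be the shortest length of a directed cycle other than a loop, or $\infty$ if there is none;*
- *$\lambda$ be the supremum of the lengths of departures from stable vertices, in graphs with at least two stable vertices, or $0$ if there is no such graph.*

Exchanging $g$ and $h$ reverses every edge, so the family is closed under reversal. Define

$$\omega(t)=\min\{\sqrt L\,t,\ t^{3/4}\}+\sqrt{t/\gamma}+\min\{\lambda t,\ \sqrt t\}.\tag{1}$$

Finally, let $\Pi(n)\le|\mathcal G|$ be the largest number of distinct restrictions of $\mathcal G$ to $n$ points of $\mathcal X\times\mathcal Y$. Constants $c,C>0$ are universal unless stated otherwise.

### 2.2 From Graphs to Rates

**Theorem 3** (Minimax rates for correction rules)**.** *Let $\mathcal G$ be a class of rules satisfying Assumption 1, and let $D=\log(2\Pi(2m))$. For every $m\ge1$,*

$$c\,\omega(1/m)\le\mathcal E_m^{\rm fresh}(\mathcal G)\le C\,\omega(D/m),\qquad \frac cm\le\mathcal E_m^{\rm pair}(\mathcal G)\le\frac{CD}m .$$

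*The lower bounds hold even when $\nu$ is known.*

Appendix A.3 contains the proof. Letting $m$ grow in Eq. 1 gives the classification.

**Corollary 4** (Trichotomy)**.** *For a finite class of rules satisfying Assumption 1, $\mathcal E_m^{\rm pair}=\Theta(1/m)$ and*

$$\mathcal E_m^{\rm fresh}=\begin{cases}\Theta(m^{-1})&\text{if }\gamma=\infty,\ \lambda<\infty,\ L<\infty,\\ \Theta(m^{-3/4})&\text{if }\gamma=\infty,\ \lambda<\infty,\ L=\infty,\\ \Theta(m^{-1/2})&\text{if }\gamma<\infty\text{ or }\lambda=\infty,\end{cases}$$

*with constants depending on $\mathcal G$. For infinite classes with polynomially bounded $\Pi$, the same holds up to a factor $\log m$.*

To interpret the result, view the noisy-label distribution at $x$ as a flow on the graph. One rule reports the tail of a random edge and the other reports its head. A pair on any edge other than a loop separates the rules. Fresh labels detect only the imbalance between inflow and outflow. Flow around a cycle is therefore invisible, and slowly varying flow along a long path is nearly invisible.

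The exponent $3/4$ arises because a nearly invisible flow on a path must be spread over about $\sqrt m$ labels. Each label then has probability at most about $m^{-1/2}$, and $m$ observations estimate such a probability to within about $m^{-3/4}$. With $K$ labels, this regime can persist until $m\approx K^2$.

### 2.3 Learning with a Finite Pool

The learner has three stages.

1. **Fit.** For each candidate $g$, relabel part of the pool by $g$ and fit $f_g\in\mathcal F$, as in PCL.
2. **Patch.** For each candidate $h$, build a predictor that no rival $f_g$ can improve under $h$ on any of a few *cells*. The cells record whether the two predicted labels are stable in $\Gamma_{g,h,x}$.
3. **Test.** Choose $h$ by comparing averages of potential functions on the graphs between the relabeled pool and the fresh sample.

No stage estimates $\mathbb P(\tilde Y\mid X)$, which may be arbitrarily complex.

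**Theorem 5** (Learning from fresh labels)**.** *Let $\mathcal G$ be a class of at least two rules. Let $g^\star$ be any posterior, and put $\alpha=\inf_{g\in\mathcal G}\mathbb P(Y\ne g(X,\tilde Y))$. Suppose that $\delta\in(0,1)$, $t=\log(2\Pi(2m)/\delta)/m\le1$, and $N\ge8m$. There is a fresh-label learner, knowing neither $\nu$ nor $\alpha$, such that with probability at least $1-\delta$,*

$$R(\hat f)-\inf_{f\in\mathcal F}R(f)\le C\left(\omega(t)+\Lambda_t\,\alpha+\sqrt{\frac{d_{\mathcal F}+\log(2\Pi(2m)/\delta)}N}\right).$$

*Here $\Lambda_t=1+\sqrt L\,\mathbf 1\{L\le t^{-1/2}\}+\lambda\,\mathbf 1\{\lambda\le t^{-1/2}\}$, with $\infty\cdot0=0$.*

The proof occupies Appendices A.1 and A.2. For a fixed class, $\Lambda_t$ is bounded in $t$. The bound thus has an audit term, an approximation term, and a pool term, as the PCL guarantee does. In the first two cases of Corollary 4, its audit term is polynomially smaller than $m^{-1/2}$ although it uses no pairs.

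Leaving the class $\mathcal F$, as patching does, is necessary.

**Proposition 6** (Selection is not enough)**.** *There are a class $\mathcal G$ of two rules with $\mathcal E_m^{\rm fresh}(\mathcal G)=\Theta(m^{-3/4})$ and a class $\mathcal F$ of two predictors with the following property. Every fresh-label learner with output in $\mathcal F$ has, for some $\nu$ and $g^\star\in\mathcal G$, excess risk at least $1/(80\sqrt m)$ with probability at least $1/4$. This holds even if $\nu$ is known.*

The construction is given in Appendix A.4.

### 2.4 Random Additive Errors

Random corrections can produce further exponents. Let $\mathcal Y=\mathbb Z$, as for counts or years. Call $\mathcal G$ *additive* if its members have the form $g(y\mid x,j)=\kappa_{g,x}(y-j)$, where the $\kappa_{g,x}$ come from a finite set of finitely supported laws. The *order* of two distinct laws is the least $i\ge1$ for which their $i$th moments differ.

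**Theorem 7** (Moment hierarchy)**.** *Let $\mathcal G$ be a finite additive class satisfying Assumption 1. Let $k$ be the largest order of a pair $\kappa_{g,x}\ne\kappa_{h,x}$. Then, with constants depending on $\mathcal G$,*

$$\mathcal E_m^{\rm pair}(\mathcal G)=\Theta(m^{-1}),\qquad\mathcal E_m^{\rm fresh}(\mathcal G)=\Theta\big(m^{-\frac12-\frac1{4k}}\big).$$

We prove this in Appendix A.5. An off-by-one error has $k=1$. No error versus a symmetric $\pm1$ jitter has $k=2$, and hence rate $m^{-5/8}$. Every $k$ occurs: condition a $\mathrm{Binomial}(k,\frac12)$ variable on being even, or on being odd.

## 3 EXAMPLES

Suppose the type of error is known but its location is not. Fix a map $\sigma:\mathcal Y\to\mathcal Y$ other than the identity, and a family $\mathcal S$ of subsets of $\mathcal X\setminus\{x_0\}$ with VC dimension $d\ge1$. For each $S\in\mathcal S$, the class $\mathcal G_{\sigma,\mathcal S}$ contains the rule that applies $\sigma$ on $S$ and keeps the label elsewhere. For these classes the dependence on dimension is also sharp, up to a logarithm.

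**Proposition 8** (Errors on an unknown region)**.** *For $m\ge d$,*

$$c\,\omega(d/m)\le\mathcal E_m^{\rm fresh}(\mathcal G_{\sigma,\mathcal S})\le C\,\omega\big(d\log(2em/d)/m\big).$$

This is proved together with Theorem 3. The only graphs containing edges other than loops are $j\to\sigma(j)$ and its reverse, which gives Table 1.

| Correction $\sigma$ | $L$ | $\gamma$ | $\lambda$ | Order of $\omega(t)$ |
|---|---|---|---|---|
| Aliases to canonical names ($\sigma\circ\sigma=\sigma$) | $1$ | $\infty$ | $\le1$ | $t$ |
| $\max(j-1,1)$ on $\{1,\dots,K\}$ | $K-1$ | $\infty$ | $0$ | $\min(\sqrt K\,t,\ t^{3/4})$ |
| The same, with one extra label left fixed | $K-1$ | $\infty$ | $K-1$ | $\min(Kt,\ \sqrt t)$ |
| $j+1$ on $\mathbb Z$ | $\infty$ | $\infty$ | $0$ | $t^{3/4}$ |
| $j+1$ modulo $K$ | $K-1$ | $K$ | $0$ | $t^{3/4}+\sqrt{t/K}$ |
| Swap of two labels | $1$ | $2$ | $0$ | $\sqrt t$ |

Table 1: **Fresh-label rates for common systematic errors,** with $t=d/m$. Pairs achieve $t$, up to a logarithm, in every row.

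**A label that is never wrong can slow learning.** The second and third rows differ only by a label, such as "not applicable", that is always annotated correctly. It can be nearly tied with the end of the scale while both have constant probability. For large $K$, this changes the exponent from $3/4$ to $1/2$.

**Binary labels.** Every class of at least two binary rules has $L=1$ and $\lambda=0$. Fresh labels therefore match the rate of pairs unless, at some instance, one rule keeps both labels and another flips both.

## 4 RELATED WORK

**Trusted samples and correction records.** The closest work is Anonymous (2026), which supplies the observation model, the fit stage, and the empirical comparison with fresh labels. Tjandra & Wiens (2023) also learn from paired labels. Zhu et al. (2026) prove rates for paired binary audits under a margin condition. Cai & Wei (2021) and Reeve et al. (2021) obtain minimax rates from unpaired source and target samples, for binary labels under smoothness and margin conditions. The multiclass rates of Li et al. (2026) improve on $m^{-1/2}$ when the best risk is small. Our fast rates come from the structure of the correction class and place no condition on $\nu$.

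**Missing correspondences.** Rigollet & Weed (2019) and Chen et al. (2026) study learning when the link between inputs and responses is lost. Here every label stays attached to its input, and only the link between the two kinds of label is missing.

**Classifications of rates and proof techniques.** Classifications into finitely many rates are known for feedback graphs (Alon et al., 2015) and universal learning (Bousquet et al., 2021). The function $\omega$ plays the role of a Hellinger modulus in the sense of Donoho & Liu (1991). Building a cover from cheap data and selecting with labels follows Hopkins et al. (2022). Our patch stage imposes a multi-group condition (Rothblum & Yona, 2021) through the stationary-distribution device used for swap regret (Blum & Mansour, 2007). The test stage is a variance-sensitive minimum-distance estimator in the tradition of Yatracos (1985). The height potential below is modeled on the discrete Hardy inequality, and the Fourier test on Esseen's (1968) bound for concentration functions. To our knowledge, Eq. 1, the trichotomy, and the moment hierarchy are new.

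## 5 CONCLUSION

For systematic annotation errors, three graph parameters determine what is lost when the correction record is unavailable. Matching $n$ pairs takes order $n$, $n^{4/3}$, or $n^2$ fresh labels, and random additive errors give the orders $n^{4k/(2k+1)}$. The results are statistical: the learner enumerates a cover of $\mathcal G$ and need not be efficient. We do not classify arbitrary random correction classes, and we prove near-sharp dependence on dimension only for the classes of Section 3.

## REFERENCES

N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren. Online learning with feedback graphs: Beyond bandits. In *COLT*, 2015.

Anonymous. Learning from partially corrected labels: A framework for human-in-the-loop data curation with statistical guarantees. arXiv:2612.37605, 2026.

A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 8, 2007.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

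S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. In *STOC*, 2021.

T. T. Cai and H. Wei. Transfer learning for nonparametric classification: Minimax rate and adaptive classifier. *Annals of Statistics*, 49, 2021.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

A. Chen, C. Gentile, H. Kaplan, and T. Koren. Supervised learning with hidden correspondences. arXiv:2612.02241, 2026.

D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 9, 1968.

D. Hendrycks, M. Mazeika, D. Wilson, and K. Gimpel. Using trusted data to train deep networks on labels corrupted by severe noise. In *NeurIPS*, 2018.

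M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *COLT*, 2022.

X. Li, A. Han, J. Jiang, and J. Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.

H. Reeve, T. Cannings, and R. Samworth. Adaptive transfer learning. *Annals of Statistics*, 49, 2021.

M. Ren, W. Zeng, B. Yang, and R. Urtasun. Learning to reweight examples for robust deep learning. In *ICML*, 2018.

P. Rigollet and J. Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Information and Inference*, 8, 2019.

G. Rothblum and G. Yona. Multi-group agnostic PAC learnability. In *ICML*, 2021.

D. Tjandra and J. Wiens. Leveraging an alignment set in tackling instance-dependent label noise. In *CHIL*, 2023.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.

G. Zhu, S. Zhang, and M. Ren. Model-agnostic information transfer and fusion for classification with label noise. arXiv:2604.25845, 2026.

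## A PROOFS

We use Azuma's inequality, Sauer's lemma, and four standard facts.

- **(F1)** Empirical risk minimization on $n$ i.i.d. examples has excess risk at most $C\sqrt{(d_{\mathcal F}+\log(2/\delta))/n}$ with probability at least $1-\delta$ (Boucheron et al., 2005).
- **(F2)** For a family of sets with growth function at most $\Pi$, and $m\ge8/\varepsilon$, the probability that $m$ i.i.d. points miss some member of measure above $\varepsilon$ is at most $2\Pi(2m)2^{-\varepsilon m/2}$ (Blumer et al., 1989).
- **(F3)** Exponential weights with $n$ rounds and $M$ experts has regret at most $\sqrt{(n/2)\log M}$ on every sequence of gains in $[0,1]$ (Cesa-Bianchi & Lugosi, 2006).
- **(F4)** By Bernstein's inequality, the mean of at least $m$ i.i.d. copies of $Z\in[0,1]$ is within $\sqrt{2\tau\,\mathbb EZ^2}+\tau$ of $\mathbb EZ$ with probability at least $1-2e^{-m\tau}$.

### A.1 The Fit–Patch–Test Learner

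Let $\mathcal G_0$ be a set of $M$ posteriors, not necessarily rules. Suppose that each ordered pair $(g,h)$ comes with

- a partition of the triples $(x,a,b)\in\mathcal X\times\mathcal Y^2$ into at most 4 *cells*, and
- between 1 and 20 *tests*, which are functions $u(x,a,b,y)\in[0,1]$.

The learner has $m$ fresh labels and three disjoint pool blocks, each of size at least $N/8\ge m$. Let $t\ge\log(2M/\delta)/m$ and $\xi=\sqrt{(d_{\mathcal F}+mt)/N}$. The learner produces predictors $f_g\in\mathcal F$ for $g\in\mathcal G_0$, a candidate $\hat h\in\mathcal G_0$, and its output $\hat f$.

For the analysis, fix $g\in\mathcal G_0$. Let $\alpha_g$ be the $\nu$-average total variation distance between $g$ and $g^\star$, and put $s=t+\alpha_g$. Given the learner's output, draw a new $(X,\tilde Y)\sim\nu$ and then, conditionally independently,

$$A=f_g(X),\qquad B\sim\hat f(X),\qquad U\sim g(\cdot\mid X,\tilde Y),\qquad V\sim\hat h(\cdot\mid X,\tilde Y).$$

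We identify a cell $E$ with the event $\{(X,A,B)\in E\}$ and abbreviate $u(X,A,B,y)$ to $u(y)$. Set

$$r_E=\mathbb P(E,U=A)-\mathbb P(E,U=B).$$

**Lemma 9.** *There is a learner, not depending on the fixed $g$, such that with probability at least $1-\delta/2$ the following hold for all cells $E$ and tests $u$ of the pair $(g,\hat h)$:*

$$R(\hat f)-\inf_{\mathcal F}R\le\sum_Er_E+2\alpha_g+C\xi,\tag{2}$$

$$\mathbb P(E,V=A)\le\mathbb P(E,V=B)+C\xi,\tag{3}$$

$$|\mathbb Eu(U)-\mathbb Eu(V)|\le C\sqrt{t\,\big(\mathbb Eu(U)^2+\mathbb Eu(V)^2\big)}+Cs.\tag{4}$$

*Proof.* Each step below fails with probability at most $\delta/6$.

**Step 1: fit.** For each $g'\in\mathcal G_0$, relabel the first block by sampling from $g'$, and let $f_{g'}$ minimize the resulting empirical risk. Replacing $U$ by $Y$ changes any error probability by at most $\alpha_g$. By (F1),

$$\mathbb P(U\ne A)\le\inf_{\mathcal F}R+\alpha_g+C\xi .$$

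Also $R(\hat f)\le\mathbb P(U\ne B)+\alpha_g$ and $\mathbb P(U\ne B)-\mathbb P(U\ne A)=\sum_Er_E$. This proves Eq. 2.

**Step 2: patch.** Fix $h\in\mathcal G_0$ and relabel the second block by $h$, obtaining $(X_i,V_i)_{i\le n}$. For each $g'$ and each cell $E$ of $(g',h)$, define

$$\phi_{g',E}(x,b)=\begin{cases}f_{g'}(x)&\text{if }(x,f_{g'}(x),b)\in E,\\ b&\text{otherwise.}\end{cases}$$

Run exponential weights over these at most $4M$ maps. At round $i$, drawing $\phi$ from the current weights defines a Markov chain $b\mapsto\phi(x,b)$ on the finite set $\{f_{g'}(x):g'\in\mathcal G_0\}$. Let $\pi_i(\cdot\mid x)$ be its Cesàro limit from the uniform distribution, which is stationary. Give $\phi$ the gain

$$G_i(\phi)=\mathbb P_{b\sim\pi_i(\cdot\mid X_i)}\big(\phi(X_i,b)=V_i\big).$$

By stationarity, the weighted average gain is $\pi_i(V_i\mid X_i)$. Hence (F3) gives, for every $\phi$,

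$$\frac1n\sum_{i\le n}\big[G_i(\phi)-\pi_i(V_i\mid X_i)\big]\le C\xi .$$

For $\phi=\phi_{g',E}$, the conditional mean of the $i$th summand given the past is $\mathbb P(E,V=A)-\mathbb P(E,V=B)$, computed with $A=f_{g'}(X)$, $B\sim\pi_i$, and $V\sim h$. This is linear in $\pi_i$. By Azuma's inequality and a union bound over $(h,\phi)$, it is at most $C\xi$ for the average $\bar\pi_h=n^{-1}\sum_i\pi_i$. The output will be $\hat f=\bar\pi_{\hat h}$, so Eq. 3 holds whichever $\hat h$ is chosen.

**Step 3: test.** For each $(g',h)$ and each of its tests $u$, consider $u(X,f_{g'}(X),B,y)$ with $B\sim\bar\pi_h(\cdot\mid X)$ drawn independently for each example. Let $Pu$ be its mean when $y=Y$, and $Qu$ its mean when $y\sim h(\cdot\mid X,\tilde Y)$. Let $\hat P$ and $\hat Q$ be the empirical versions on the fresh sample and on the third block.

Take $\tau=10t$, so that $120M^2e^{-m\tau}\le\delta/6$. By (F4), simultaneously for all tests,

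$$|\hat Pu-Pu|\le\sqrt{2\tau Pu^2}+\tau,\qquad|\hat Qv-Qv|\le\sqrt{2\tau Qu^2}+\tau\quad\text{for }v\in\{u,u^2\}.$$

In particular, $Qu^2\le2\hat Qu^2+4\tau$ and $\hat Qu^2\le2Qu^2+2\tau$. Choose $\hat h$ to minimize

$$\operatorname{score}(h)=\max_{g',u}\Big(|\hat Pu-\hat Qu|-4\sqrt{\tau\hat Qu^2}\Big).$$

When $h=g$, we have $|Pu-Qu|\le\alpha_g$ and $Pu^2\le Qu^2+\alpha_g$. Therefore

$$|\hat Pu-\hat Qu|\le2\sqrt{2\tau Qu^2}+Cs\le4\sqrt{\tau\hat Qu^2}+Cs .$$

Thus $\operatorname{score}(\hat h)\le\operatorname{score}(g)\le Cs$. For the tests of $(g,\hat h)$, it follows that $|Pu-Qu|\le C\sqrt{t(Pu^2+Qu^2)}+Cs$. Replacing $Y$ by $U$ changes $Pu$ and $Pu^2$ by at most $\alpha_g$, which proves Eq. 4. □

For every cell $E$ we always include the tests $\mathbf 1_E\mathbf 1\{y=a\}$ and $\mathbf 1_E\mathbf 1\{y=b\}$. Suppose an indicator test has means $p$ and $q$ in Eq. 4. Writing $p+q=2\min(p,q)+|p-q|$ and applying the AM–GM inequality gives

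$$|p-q|\le C\big(\sqrt{t\min(p,q)}+s\big).\tag{5}$$

**Lemma 10.** *On the event of Lemma 9, every cell satisfies*

$$r_E\le C\big(\sqrt{tz_E}+s+\xi\big),\qquad z_E=\min\{\mathbb P(E,U=A),\ \mathbb P(E,U=B)\}.$$

*Proof.* Write $p_A,p_B$ for the two probabilities in $z_E$, and $q_A,q_B$ for the same probabilities with $V$ in place of $U$. We may assume $r_E>0$, so $z_E=p_B$. Eqs. 5, 3, and 5 give, in turn,

$$q_B\le p_B+C(\sqrt{tp_B}+s),\qquad q_A\le q_B+C\xi,\qquad p_A\le q_A+C(\sqrt{tq_A}+s).$$

The first two imply $q_A\le C(p_B+s+\xi)$. Substitute this under the last square root and add the three inequalities. □

### A.2 Proof of Theorem 5

*Proof.* We reduce to a finite class, construct two tests, and apply them to each cell.

**Step 1: a finite cover.** Set aside $m$ pool points and split the rest into three blocks of size at least $N/8$. Let $\mathcal G_0$ contain one rule for each restriction of $\mathcal G$ to those $m$ points, so $M\le\Pi(2m)$. Fix $g^\circ\in\mathcal G$ with $\alpha_{g^\circ}\le\alpha+t$, and apply (F2) to the sets $\{g'\ne g^\circ\}$. With probability at least $1-\delta/2$, the representative $g$ of $g^\circ$ has $\alpha_g\le\alpha+Ct$.

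We apply Lemma 9 with this $g$. Since $L\ge1$ and $t\le1$, Eq. 1 gives $\Lambda_tt\le2\omega(t)$. By Eq. 2, it therefore suffices to show that every cell satisfies

$$r_E\le C\big(\omega(t)+\Lambda_ts+\xi\big).\tag{6}$$

The cells and tests below are defined for every pair $(g,h)$ from the graphs $\Gamma_{g,h,x}$, and are analyzed for $h=\hat h$. Note that $U\to V$ is always an edge of $\Gamma_{g,\hat h,X}$. In Steps 2 and 3, $W$ is one of $A,B$, and $E$ is any event determined by $(X,A,B)$. The tests vanish outside $E$.

**Step 2: the distance test.** Suppose $W$ is unstable on $E$. We claim that one test ensures

$$\mathbb P(E,U=W)\le1/\gamma+C(\sqrt t+s).\tag{7}$$

Let $n=\min(\gamma,m)$ and $u(y)=\min\{\operatorname{dist}(y,W),n\}/n$, where $\operatorname{dist}(y,W)$ is the directed distance from $y$ to $W$. Along any edge $y\to y'$, we have $u(y')-u(y)\ge-1/n$.

If $y=W$, then $y'\ne W$, and a shortest path from $y'$ back to $W$ would close a cycle. So $\operatorname{dist}(y',W)\ge\gamma-1$, and $u(y')-u(y)\ge1-1/n$. Taking expectations,

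$$\mathbb Eu(V)-\mathbb Eu(U)\ge\mathbb P(E,U=W)-1/n .$$

Eq. 4 and the bound $1/n\le1/\gamma+2t$ give Eq. 7.

**Step 3: the height test.** Suppose that, on $E$, every departure from $W$ has length at most $\ell<\infty$. We claim that one test ensures

$$\mathbb P(E,\ U=W\ne V)\le C\ell s.\tag{8}$$

This is trivial for $\ell=0$. Otherwise, let $S$ be the set of endpoints of departures from $W$ of positive length. We have $W\notin S$, since a departure returning to $W$ could be repeated indefinitely. Hence $S$ is closed under outgoing edges, and the longest walk from $y\in S$ has length $\operatorname{ht}(y)\le\ell-1$. Put

$$u(y)=\frac{\mathbf 1\{y\in S\}}{\operatorname{ht}(y)+1},$$

read as $0$ outside $S$. Every edge $y\to y'$ satisfies

$$u(y')-u(y)\ge\tfrac12u(y')^2 .$$

For $y\notin S$ this is immediate. For $y\in S$ it follows from $\operatorname{ht}(y)\ge\operatorname{ht}(y')+1$.

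In particular $u(V)\ge u(U)$, so $\Delta=\mathbb E[u(V)-u(U)]$ is at least $\frac14(\mathbb Eu(U)^2+\mathbb Eu(V)^2)$. Eq. 4 becomes $\Delta\le C(\sqrt{t\Delta}+s)$, and hence $\Delta\le Cs$. An edge from $W$ to another vertex increases $u$ by at least $1/\ell$, which proves Eq. 8.

Eq. 4 is symmetric in $U$ and $V$. So if the hypothesis holds in the reversed graph, the same argument gives $\mathbb P(E,V=W\ne U)\le C\ell s$.

**Step 4: the cells.** We use four cells:

- $E_0$: $A=B$.
- $E_1$: $A\ne B$ and $A$ is unstable.
- $E_2$: $A$ is stable and $B$ is unstable.
- $E_3$: $A\ne B$ and both are stable.

Clearly $r_{E_0}=0$. If $\lambda>t^{-1/2}$, then $\omega(t)\ge\sqrt t$ and Lemma 10 gives Eq. 6 for every cell. Assume from now on that $\lambda\le t^{-1/2}$.

On $E_3$, the graph and its reverse have at least two stable vertices. Eq. 3 and both forms of Eq. 8 give

$$r_{E_3}\le\mathbb P(E_3,U=A\ne V)+\mathbb P(E_3,V=B\ne U)+C\xi\le C(\lambda s+\xi),$$

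which implies Eq. 6.

Now let $(E,W)$ be $(E_1,A)$ or $(E_2,B)$. Then $z_E\le\mathbb P(E,U=W)$, so Eq. 7 and Lemma 10 give

$$r_E\le C\big(\sqrt{t/\gamma}+t^{3/4}+s+\xi\big).$$

If $L>t^{-1/2}$, this implies Eq. 6. It also does so if $L\le t^{-1/2}$ and $\gamma<\infty$, because then $\gamma\le L+1\le2t^{-1/2}$ and $t^{3/4}\le\sqrt{2t/\gamma}$.

The remaining case is $L\le t^{-1/2}$ and $\gamma=\infty$. The unstable vertex $W$ cannot both reach a stable vertex and be reached from one. If these two vertices were equal, there would be a cycle. If they were distinct, a path between them followed by repeated loops would give $\lambda=\infty$.

Let $E^+\subseteq E$ be the event that $W$ reaches no stable vertex, and let $E^-=E\setminus E^+$. On $E^+$, every walk from $W$ is a simple path, so Eq. 8 gives $\mathbb P(E^+,U=W)\le CLs$. On $E^-$, the same reasoning in the reversed graph gives $\mathbb P(E^-,V=W)\le CLs$. The test $\mathbf 1_{E^-}\mathbf 1\{y=W\}$ and Eq. 5 then give $\mathbb P(E^-,U=W)\le CLs$. Thus $z_E\le CLs$, and Lemma 10 yields $r_E\le C(\sqrt L\,s+\xi)$, which implies Eq. 6.

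The construction uses at most 18 tests per pair, so Lemma 9 applies. □

### A.3 Proofs of Theorem 3 and Proposition 8

**Upper bounds.** The function $\omega$ is nondecreasing, and $\omega(at)\le a\,\omega(t)$ for $a\ge1$. For fresh labels, apply Theorem 5 with $\alpha=0$, $\delta=0.1$, and $N$ large. If $t>1$, the claimed bound is trivial. For Proposition 8, Sauer's lemma gives $\Pi(2m)\le(2em/d)^d$.

With pairs, choose any rule consistent with the sample. By (F2), it differs from $g^\star$ on $\nu$-mass at most $CD/m$ with probability at least $0.95$. Relabel a large pool with this rule and apply (F1).

**Reduction of the lower bounds to witnesses.** Write $H^2(p,q)=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$. This quantity does not increase when coordinates are merged. For probability measures, it is subadditive over products and satisfies $\mathrm{TV}\le H$.

Given posteriors $g,h$, an instance $x$, and a vector $\mu\ge0$ on noisy labels of total mass at most 1, put

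$$p=\sum_j\mu_j\,g(\cdot\mid x,j),\qquad q=\sum_j\mu_j\,h(\cdot\mid x,j).$$

Call $\mu$ a *$(t,\rho)$-witness* if $H^2(p,q)\le t$ and there are labels $a\ne b$ such that $p_a$ exceeds every other entry of $p$, and $q_b$ every other entry of $q$, by at least $\rho>0$.

**Lemma 11.** *Let $\mathcal G$ satisfy Assumption 1. Suppose it contains posteriors $g^\theta$, $\theta\in\{0,1\}^d$, and there are distinct instances $x_1,\dots,x_d$ such that the restriction of $g^\theta$ to $x_i$ depends only on $\theta_i$. If the two restrictions at each $x_i$ admit a $(\frac d{4m},\rho)$-witness, then $\mathcal E_m^{\rm fresh}\ge\rho/8$, even when $\nu$ is known.*

*Proof.* This is Assouad's argument. Let $\nu$ put $1/d$ times the witness at each $x_i$, and the remaining mass at $x_0$. The pool is uninformative about $\theta$. Let $\mathcal F$ contain one Bayes predictor for each $\theta$.

For neighboring $\theta$, the laws of one fresh example have $H^2\le1/(4m)$, so the laws of the samples have $\mathrm{TV}\le1/2$. Let $Z\in[0,1]$ be the average over $i$ of the probability, over the predictor's randomization, that $\hat f(x_i)$ is not the Bayes label. Flipping $\theta_i$ changes that label, so the average of $\mathbb E_\theta Z$ over $\theta$ is at least $\frac12(1-\frac12)=\frac14$. For some $\theta$, therefore, $\mathbb P_\theta(Z>1/8)\ge1/7>0.1$. The excess risk is at least $\rho Z$. □

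For rules, $\mu$ assigns masses to edges, and $p$ and $q$ are the resulting masses of tails and heads. Fix $t\in(0,1]$. We construct one witness for each term of Eq. 1.

**Paths.** Let $w=\min\{\lceil L/2\rceil,\lfloor t^{-1/2}\rfloor\}$ and $\beta=t/(10w)$. On a path with $2w-1$ edges, give the $i$th edge mass

$$\mu_i=\beta\min(i,2w-i)^2\quad(i\ne w),\qquad\mu_w=\beta(w+\sqrt w)^2 .$$

The total mass is at most $4\beta w^3\le1$, and

$$H^2(p,q)=\beta\big[2(w-1)+2(1+\sqrt w)^2\big]\le10\beta w=t .$$

The tail of the middle edge maximizes $p$ and its head maximizes $q$. Both gaps are at least

$$2\beta w^{3/2}=t\sqrt w/5\ge c\min\{\sqrt L\,t,\ t^{3/4}\}.$$

**Cycles.** Suppose $\gamma<\infty$, and let $\rho=\frac12\sqrt{t/\gamma}$. Give each edge of a shortest cycle mass $\beta=(1-\rho)/\gamma$, and add $\rho$ to one edge. Its tail and head have gap $\rho$, and

$$H^2(p,q)=2\big(\sqrt{\beta+\rho}-\sqrt\beta\big)^2\le\rho^2/(2\beta)\le t .$$

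**Departures.** Suppose $\lambda\ge1$. Let $w=\min\{\lambda,\lfloor t^{-1/2}\rfloor\}$ and $\beta=t/(10w)$. Choose a graph with distinct stable vertices $a,b$ and a departure $a=v_0,v_1,\dots,v_w$. Give step $i$ mass $\mu_i=\beta(w+1-i)^2$, adding masses when an edge repeats. The total is at most $\beta w^3\le1/10$.

Position $0$ contributes $\mu_1$ to $p$. Position $i\ge1$ contributes $\mu_{i+1}$ to $p$ and $\mu_i$ to $q$, where $\mu_{w+1}=0$. The differences $\Delta_i=\mu_i-\mu_{i+1}$ are positive and decreasing, and they sum to $\mu_1$. If $v_i=a$ with $i\ge1$, then $i\ge2$ and $v_{i-1}\ne a$. Matching each such $i$ with $i-1$ gives

$$p_a-q_a=\mu_1-\sum_{i\ge1:\,v_i=a}\Delta_i\ge\mu_1/2 .$$

Also $q_b\ge p_b$, since $b\ne v_0$.

Add mass to the loops at $a$ and $b$ until $p_a+q_a=p_b+q_b=2/3$. Each added mass lies in $[1/5,1/3]$, so the total mass remains below 1. Now

$$p_a\ge\tfrac13+\tfrac{\mu_1}4,\qquad p_b\le\tfrac13\le q_b,\qquad q_a\le\tfrac13-\tfrac{\mu_1}4,$$

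and all other entries are at most $1/10$. Both gaps are thus at least $\mu_1/4=tw/40\ge c\min\{\lambda t,\sqrt t\}$.

To bound the Hellinger distance, treat the positions as separate coordinates and group position $0$ with the loop at $a$. Since $\mu_1\le\sqrt t/10$,

$$H^2(p,q)\le\beta w+\tfrac54\mu_1^2\le t .$$

**Conclusion.** One of the three constructions is a $(t,c\,\omega(t))$-witness. Lemma 11 with $d=1$ and $t=1/(4m)$ proves the fresh-label lower bound of Theorem 3. For Proposition 8, take $t=d/(4m)$ and place the same witness at $d$ instances shattered by $\mathcal S$.

For pairs, put mass $1/(4m)$ on a point $(x,j)$ where two rules differ, and the rest at $x_0$. The paired samples have $\mathrm{TV}\le1/4$ and the gap is $1/(4m)$. The proof of Lemma 11 gives $\mathcal E_m^{\rm pair}\ge1/(32m)$. □

### A.4 Proof of Proposition 6

*Proof.* Let $\mathcal X=\{x_0,x_1\}$ and $\mathcal Y=\{0,1,2,\dots\}$. The first rule keeps every label. The second applies $j\mapsto\max(j-1,0)$ at $x_1$ only. Then $L=\gamma=\infty$ and $\lambda=0$, so the minimax rate is $m^{-3/4}$. Let $\mathcal F$ consist of the constant predictors $0$ and $1$.

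Put $t=1/(4m)$, $w=\lfloor t^{-1/2}\rfloor$, and $\beta=t/(10w)$. At $x_1$, let $\nu$ give mass $1/4$ to label $0$ and mass $\mu_j=\beta(w+1-j)^2$ to label $j$, for $1\le j\le w$. At $x_0$, give mass $1/4-\mu_1/2$ to label $1$ and the remainder to label $2$.

Under the first rule, the constant $1$ is better by $\mu_1/2$. Under the second, the constant $0$ is better by at least $\mu_1/2$. The two laws of a fresh example have $H^2\le\beta w+\mu_1^2\le t$, so the samples have $\mathrm{TV}\le1/2$. Under one of the rules, the learner therefore picks the worse constant with probability at least $1/4$. Its excess risk is then at least $\mu_1/2\ge\sqrt t/40=1/(80\sqrt m)$. □

### A.5 Proof of Theorem 7

*Proof.* Constants in this proof may depend on $\mathcal G$. Choose an integer $J\ge1$ such that all error laws are supported in $[-J,J]$.

**Step 1: a Fourier test.** For two distinct error laws $\kappa,\kappa'$ of order at most $k$, let

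$$\Phi(\theta)=\sum_z\big(\kappa'(z)-\kappa(z)\big)e^{iz\theta}.$$

The zero of $\Phi$ at the origin has multiplicity equal to their order. There are finitely many pairs, so for some $\theta_0\in(0,1/J]$ we have $|\Phi(\theta)|\ge c|\theta|^k$ whenever $|\theta|\le\theta_0$. Let $T(\theta)=(1-|\theta|/\theta_0)_+$. For $w\ge1$, define

$$\psi(j)=\int_{1/w<|\theta|<\theta_0}\frac{T(\theta)}{\Phi(\theta)}\,e^{ij\theta}\,d\theta .$$

This function is real by conjugate symmetry, and $|\psi|\le C_0w^{k-1}$. For $k\ge2$, the bound follows by integrating $|\theta|^{-k}$. For $k=1$, write $T/\Phi=c_1/(i\theta)+O(1)$ with $c_1$ constant, and use the uniform boundedness of integrals of $\sin(j\theta)/\theta$ over intervals.

The Fejér kernel $F(j)=\int T(\theta)\cos(j\theta)\,d\theta$ is nonnegative, and it is at least $\theta_0/2$ for $|j|\le J$. Hence

$$\sum_z\big(\kappa'(z)-\kappa(z)\big)\psi(j+z)=\int_{|\theta|>1/w}T(\theta)e^{ij\theta}\,d\theta\ge\frac{\theta_0}2\mathbf 1\{|j|\le J\}-\frac2w.\tag{9}$$

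**Step 2: the fresh-label upper bound.** Apply Lemma 9 with $\mathcal G_0=\mathcal G$, $g=g^\star$, $\delta=0.1$, and $s=t=\log(20|\mathcal G|)/m$. We may assume $t\le1$. Use two cells, according to whether $\kappa_{g,x}=\kappa_{h,x}$.

Where the error laws agree, $U$ and $V$ have the same conditional law, so Eq. 3 bounds that cell's contribution by $C\xi$. On the other cell $E$, use the test

$$u(y)=\frac12\left(1+\frac{\psi(y-A)}{C_0w^{k-1}}\right)\mathbf 1_E,$$

where $\psi$ is built from $(\kappa_{g,X},\kappa_{h,X})$. The event $U=A$ implies $|\tilde Y-A|\le J$. Eq. 9 with $j=\tilde Y-A$, followed by Eq. 4, gives

$$\mathbb P(E,U=A)\le C\big(1/w+w^{k-1}\sqrt t\big).$$

Take $w=t^{-1/(2k)}$, so that $z_E\le Ct^{1/(2k)}$. Lemma 10 and Eq. 2 bound the excess risk by $C(t^{1/2+1/(4k)}+\xi)$. Now take $N$ large.

**Step 3: a perturbation that separates the modes.** Fix $g,h,x$ such that $\kappa=\kappa_{g,x}$ and $\kappa'=\kappa_{h,x}$ have order $k$. We construct a finitely supported real sequence $\zeta$ such that $\zeta*\kappa$ and $\zeta*\kappa'$ attain unique positive maxima at different points.

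Consider sequences supported in $[-2J,2J]$ and close to the unit mass at $0$. Both convolutions then have positive maxima, attained only in $[-J,J]$. Ties among these coordinates occur on finitely many proper hyperplanes. So we can choose such a sequence $\zeta^0$ with both maximizers unique. If they differ, take $\zeta=\zeta^0$.

Otherwise, let $a$ be the common maximizer. The functionals $\zeta\mapsto(\zeta*\kappa)_a$ and $\zeta\mapsto(\zeta*\kappa')_a$ are linearly independent, because their coefficients are distinct probability vectors. Some small perturbation $\zeta^1$ of $\zeta^0$ therefore raises the first and lowers the second, while keeping $a$ as the unique maximizer of both convolutions. Put $\zeta=\zeta^0+\zeta^1(\cdot-10J)$. The two parts have disjoint supports after convolution, so $\zeta*\kappa$ peaks at $a+10J$ and $\zeta*\kappa'$ peaks at $a$.

In either case, $\zeta$ and both convolutions are supported in $[-13J,13J]$.

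**Step 4: the fresh-label lower bound.** Let $\varphi\ge0$ be smooth, zero on $[-1,1]$, and equal to $|z|$ for $|z|\ge2$. For large $w$, define

$$\mu^0_j=\frac{c_0}w\,e^{-\varphi(j/w)},\qquad\epsilon=w^{-k-1/2},\qquad\mu=\mu^0+\epsilon\zeta,$$

where $c_0$ is small enough that $\mu^0$ has mass at most $1/2$ for all $w\ge1$. Since $\epsilon=o(1/w)$, the vector $\mu$ is nonnegative with mass at most 1. Let $p=\mu*\kappa$ and $q=\mu*\kappa'$.

Each derivative of $\varphi$ of positive order is bounded. So for $|z'-z|\le1$, we have $|(e^{-\varphi})^{(k)}(z')|\le Ce^{-\varphi(z)}$ and $e^{-\varphi(z')}\ge ce^{-\varphi(z)}$. The moments of $\kappa$ and $\kappa'$ agree below order $k$, so Taylor's theorem gives

$$|p_y-q_y|\le Cw^{-k}\mu_y^0+C\epsilon\,\mathbf 1\{|y|\le13J\},\qquad p_y\ge c\mu^0_y .$$

Consequently,

$$H^2(p,q)\le\sum_y\frac{(p_y-q_y)^2}{p_y}\le C\big(w^{-2k}+\epsilon^2w\big)\le Cw^{-2k}.$$

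Both $\mu^0*\kappa$ and $\mu^0*\kappa'$ are at most $c_0/w$, with equality on $[-13J,13J]$ once $w\ge14J$. By Step 3, $\mu$ is therefore a $(Cw^{-2k},c\epsilon)$-witness. Take $w$ to be a large constant multiple of $m^{1/(2k)}$. Lemma 11 gives $\mathcal E_m^{\rm fresh}\ge c\,m^{-1/2-1/(4k)}$.

**Step 5: pairs.** For the lower bound, fix one witness from Step 4, multiply it by $1/(4m)$, and put the remaining mass at $x_0$. The paired samples have $\mathrm{TV}\le1/4$ and the gap is at least $c/m$, so the proof of Lemma 11 applies.

For the upper bound, let $e_h=\mathbb P(\kappa_{h,X}\ne\kappa_{g^\star,X})$. Distinct error laws satisfy $\sum_z\sqrt{\kappa(z)\kappa'(z)}\le1-c$. Apply Markov's inequality to the square root of the conditional likelihood ratio. The probability that $h$ has likelihood at least that of $g^\star$ is then at most $(1-ce_h)^m$. By a union bound, the maximum likelihood estimate has $e_h\le C/m$ with probability at least $0.95$. Relabeling a large pool with it and applying (F1) completes the proof. □
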